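# A Short Proof of Ivanov's Theorem on the Intersection Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r\in(0,1)$ and consider a family of pairs $(A,C)$ of intersecting closed subsets of a Banach space. Suppose that the sets $C$ are bounded and uniformly convex with a common modulus, and that $rA$ satisfies the support condition with respect to $C$. G. E. Ivanov proved that on such a family the operator $(A,C)\mapsto A\cap C$ is uniformly Hausdorff continuous and admits a uniformly continuous selection. We give a short, self-contained proof of both assertions. We shrink $C$ towards an arbitrary point $c\in C$ until it just touches $A$, and show that the point of contact is a uniformly continuous function of $(A,C,c)$.

*Keywords:* Support condition, uniform convexity, Hausdorff continuity, selection, retraction

*2020 Mathematics Subject Classification:* 41A65, 52A21, 54C65

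## 1. Introduction

The intersection of two continuously moving sets may jump, and it may have no continuous selection. For convex sets the classical remedy is an interior point condition, as in Moreau [9]. Balashov and Repovš [2] replaced this condition by uniform convexity of one of the sets. In [3] they allowed the other set to be nonconvex, with a suitably small modulus of nonconvexity. Ivanov [7, Theorems 4.1, 4.2] obtained uniform continuity and a uniformly continuous selection when the second set satisfies a support condition with respect to an enlarged copy of the first. The purpose of this note is to simplify the proof of these two theorems without adding hypotheses.

The only earlier proof in this generality known to us is the one in [7]. It works with projections defined by the Minkowski functional of a convex body, and takes their existence from a characterization of weakly convex sets [6, Theorem 2.5]. The selection requires two further steps. First, the projection is shown to be stable under a change of the Minkowski functional [7, Section 6]. Second, a centre lying well inside $C$ is chosen in a uniformly continuous way, using Minkowski differences, Rådström's cancellation law and reflexivity [7, Lemmas 7.1–7.4].

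We allow the centre $c$ to be any point of $C$, even a boundary point, and consider a set $c+t(C-c)$ that touches $A$. The ratio $t$ can then be discontinuous, but the point of contact is still uniformly continuous (Theorem 3.3). This one fact gives both theorems, and neither of the two steps above is needed. We also prove the existence of the contact directly. The argument uses only the definitions, elementary convexity and completeness.

Several ingredients come from earlier work. Lemma 4.2 is a geometric version of [7, Lemma 5.6], and a smaller copy of $C$ touching $A$ is implicit in the proof of [7, Lemma 5.7]. Lemma 4.1 is a variant of a standard property of uniformly convex balls (see [3, Lemma 1.1]). Lemma 4.3 adapts the argument of Stechkin [12] and Edelstein [5] for the dense existence of nearest points; De Blasi and Myjak [4] treat this question for Minkowski functionals. Comparing two minimizers by enlarging the smaller level set is a device from [2, Example 3.2], and points of least norm serve as selections in [2, 3, 7]. For retractions and parametrizations of weakly convex sets under other hypotheses, see [1] and [3, Theorem 3.4].

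Section 2 contains the definitions and Section 3 the statements. In Section 4 we study copies of $C$ that touch $A$, and in Section 5 we deduce the theorems. Section 6 explains why listing boundedness among the hypotheses loses nothing.

## 2. The support condition and uniform convexity

Throughout, $E\ne\{0\}$ is a real Banach space and $\mathfrak B_R(x)$ is the closed ball with centre $x$ and radius $R$. We write $d(x,A)=\inf_{a\in A}\|x-a\|$. The Hausdorff distance, which may be infinite, is
$$h(A_1,A_2)=\max\Big\{\sup_{x\in A_1}d(x,A_2),\ \sup_{x\in A_2}d(x,A_1)\Big\}.$$
A *convex body* is a closed convex set with nonempty interior.

**Definition 2.1** ([7]). Let $C$ be a convex body. The class $\mathcal S(C)$ consists of the closed sets $A\subset E$ that satisfy the *support condition*: for all $a\in A$, $p\in C$ and $t\in(0,1)$,
$$(A-a)\cap t(\operatorname{int}C-p)=\emptyset\quad\Longrightarrow\quad (A-a)\cap(\operatorname{int}C-p)=\emptyset .$$
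For a one-point set $C$, every closed set belongs to $\mathcal S(C)$.

**Definition 2.2** ([10], [7]). For a closed set $C$ and $\varepsilon>0$ put
$$\delta_C(\varepsilon)=\inf\Big\{\delta>0\ \Big|\ \mathfrak B_\delta\big(\tfrac{x+y}2\big)\not\subset C\text{ for some }x,y\in C\text{ with }\|x-y\|=\varepsilon\Big\},$$
where $\inf\emptyset=+\infty$. The set $C$ is *uniformly convex* if $\delta_C(\varepsilon)>0$ for every $\varepsilon>0$.

Such a set is closed and midpoint convex, hence convex. If it has more than one point, it is a convex body.

## 3. Main results

In Sections 3–5 we fix $r\in(0,1)$ and a family $\Phi$ of pairs $(A,C)$ of subsets of $E$ with the following properties.

* **(H1)** For every $(A,C)\in\Phi$, the set $C$ is closed, bounded and uniformly convex, $rA\in\mathcal S(C)$, and $A\cap C\neq\emptyset$.
* **(H2)** For every $\varepsilon>0$,
$$\delta(\varepsilon):=\min\Big\{\frac\varepsilon2,\ \inf_{(A,C)\in\Phi}\delta_C(\varepsilon)\Big\}>0 .$$

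These are the hypotheses of [7, Theorems 4.1, 4.2], where boundedness is treated as a consequence of uniform convexity (see Section 6). No bound common to all the sets $C$ is assumed. The distance between two pairs is $h(A_1,A_2)+h(C_1,C_2)$.

**Theorem 3.1.** *Under (H1) and (H2), the intersection operator is uniformly Hausdorff continuous on $\Phi$. More precisely, for $(A_1,C_1),(A_2,C_2)\in\Phi$ and $\varepsilon>0$,*
$$h(A_1,A_2)+h(C_1,C_2)<(1-r)\delta(\varepsilon)\quad\Longrightarrow\quad h(A_1\cap C_1,A_2\cap C_2)\le2\varepsilon. \tag{1}$$

**Theorem 3.2.** *Under (H1) and (H2), there is a uniformly continuous map $\xi:\Phi\to E$ with $\xi(A,C)\in A\cap C$ for all $(A,C)\in\Phi$.*

Both will follow from a statement about retractions of $C$ onto $A\cap C$.

**Theorem 3.3.** *Under (H1) and (H2), one can assign to every $(A,C)\in\Phi$ and $c\in C$ a point $\pi(A,C,c)\in A\cap C$ so that:*

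*(i) $\pi(A,C,c)=c$ whenever $c\in A\cap C$;*

*(ii) for every $\varepsilon>0$, we have $\|\pi(A_1,C_1,c_1)-\pi(A_2,C_2,c_2)\|<2\varepsilon$ whenever*
$$h(A_1,A_2)+\max\{h(C_1,C_2),\,\|c_1-c_2\|\}<(1-r)\delta(\varepsilon). \tag{2}$$

**Remark 3.4.** The other two main results of [7] follow as they do there. The statement on multifunctions [7, Theorem 4.3] is obtained by composition with $t\mapsto(A(t),C(t))$. For [7, Theorem 4.4], which concerns the splitting problem of [11], let $B$ be closed, bounded and uniformly convex, and let $rA\in\mathcal S(-B)$. The family $\{(A,x-B)\mid x\in A+B\}$ satisfies (H1) and (H2). Hence $a(x)=\xi(A,x-B)\in A$ and $b(x)=x-a(x)\in B$ are uniformly continuous on $A+B$.

**Remark 3.5.** The threshold in (1) is linear in the modulus of convexity, whereas the one in [7, Lemma 5.8] contains the product $\delta_C(\varepsilon)\delta_C(r\varepsilon)$. Thus (1) has the order known for convex $A$, which cannot be improved in general [2, Theorem 3.1, Example 3.1]. For sharp estimates on the related metric projections, see [8].

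## 4. Touching copies

In this section a pair $(A,C)\in\Phi$ is fixed. A segment of length at least $\varepsilon$ contains one of length $\varepsilon$ with the same midpoint. Since $C$ is closed, this gives
$$x,y\in C,\quad\|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\mathfrak B_{\delta(\varepsilon)}\big(\tfrac{x+y}2\big)\subset C. \tag{3}$$

A *copy* of $C$ is a set $x+tC$ with $x\in E$ and $t\in[0,1]$. If it contains a point $b$, it can be written as $b+t(C-p)$ with $p\in C$. For $p\in C$, the sets $t(C-p)$ increase with $t\ge0$. We say that a copy $K$ *touches $A$ at $b$* if
$$b\in A\cap K\qquad\text{and}\qquad A\cap\operatorname{int}K=\emptyset .$$

**Lemma 4.1.** *Let $p\in C$, $t,\alpha\in[0,1]$ and $v\in t(C-p)$, with $\|v\|\ge\varepsilon>0$. Then*
$$\mathfrak B_{\alpha\delta(\varepsilon)}(v)\subset(t+\alpha)(C-p).$$

**Proof.** The set $C-p$ contains $0$ and $v$, so by (3) it contains $\mathfrak B_{\delta(\varepsilon)}(v/2)$. Hence
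$$\mathfrak B_{\alpha\delta(\varepsilon)}(v)=\big(1-\tfrac\alpha2\big)v+\alpha\,\mathfrak B_{\delta(\varepsilon)}(v/2)\subset t(C-p)+\alpha(C-p)=(t+\alpha)(C-p).\qquad\square$$

The next lemma is the only place where the support condition is applied.

**Lemma 4.2.** *Let a copy $K$ touch $A$ at $b$. Then for all $z\in E$ and $\varepsilon>0$,*
$$d(z,A)+d(z,K)<(1-r)\delta(\varepsilon)\quad\Longrightarrow\quad\|z-b\|<2\varepsilon .$$

**Proof.** Choose $a\in A$ and $y\in K$ with $\|z-a\|+\|z-y\|<(1-r)\delta(\varepsilon)$. Since $\|z-y\|<\varepsilon$, it is enough to show that $\|y-b\|<\varepsilon$.

Suppose that $\|y-b\|\ge\varepsilon$, and write $K=b+t(C-p)$ with $p\in C$. As $K$ has more than one point, $t>0$ and $C$ is a convex body. Since $K$ touches $A$, we have $(rA-rb)\cap rt(\operatorname{int}C-p)=\emptyset$, where $rt\in(0,1)$. The support condition for $rA$ gives
$$(A-b)\cap\tfrac1r(\operatorname{int}C-p)=\emptyset. \tag{4}$$
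On the other hand, $t+1-r\le2-r\le\frac1r$, so Lemma 4.1 with $\alpha=1-r$ yields
$$\mathfrak B_{(1-r)\delta(\varepsilon)}(y-b)\subset\tfrac1r(C-p).$$
The point $a-b$ lies in the interior of this ball, contrary to (4). $\square$

It remains to produce touching copies. We first allow a small displacement of the centre.

**Lemma 4.3.** *Let $c\in C$, $M=C-c$ and $\gamma>0$. There are $x\in\mathfrak B_\gamma(c)$ and $t\in[0,1]$ such that $x+tM$ touches $A$.*

**Proof.** Fix $R\ge\gamma$ with $M\subset\mathfrak B_R(0)$. For $s\ge0$ and $\eta>0$,
$$\mathfrak B_\eta(v)\subset sM\quad\Longrightarrow\quad v\in s'M\ \text{ for some }s'\in[0,s-\eta/R]. \tag{5}$$
Indeed, write $v=\|v\|e$ with $\|e\|=1$. Then $w=v+\eta e\in sM$, so $\eta\le\|w\|\le sR$. Since $v=(1-\eta/\|w\|)w$, we can take $s'=s(1-\eta/\|w\|)$.

Put $\alpha_n=2^{-n}\gamma/R$ and $\eta_n=\alpha_n\delta(1/n)$ for $n\ge1$. We construct decreasing copies $K_n=x_n+t_nM$ that meet $A$. Start with $x_0=c$ and $t_0=1$, so that $K_0=C$.

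Given $K_{n-1}$, let $S$ be the nonempty set of those $s\in[0,t_{n-1}]$ for which $x_{n-1}+sM$ meets $A$. Choose $s\in S$ with $s<\inf S+\eta_n/R$, and put $L_n=x_{n-1}+sM$. By (5),
$$L_n\text{ contains no ball of radius }\eta_n\text{ centred at a point of }A. \tag{6}$$
Pick $m\in M$ with $a_n:=x_{n-1}+sm\in A$, so that $L_n=a_n+s(M-m)$. Now shrink $L_n$ slightly towards $a_n$, by setting
$$t_n=\max\{s-\alpha_n,0\},\qquad x_n=x_{n-1}+(s-t_n)m,\qquad K_n=x_n+t_nM=a_n+t_n(M-m).$$
Then $a_n\in K_n\subset L_n\subset K_{n-1}$ and $\|x_n-x_{n-1}\|\le2^{-n}\gamma$.

Every $a\in A\cap K_n$ satisfies $\|a-a_n\|<1/n$. Otherwise $t_n>0$, so $s=t_n+\alpha_n$, and Lemma 4.1 with $p=c+m$ and $v=a-a_n$ gives $\mathfrak B_{\eta_n}(a)\subset L_n$, contrary to (6). In particular, $\|a_k-a_n\|<1/n$ for $k\ge n$.

Thus $a_n\to b\in A$, $x_n\to x\in\mathfrak B_\gamma(c)$ and $t_n\downarrow t\in[0,1]$. The closed sets $K_n$ decrease and converge to the closed set $K=x+tM$ in the Hausdorff distance. Hence $b\in K$, and $K\subset K_n\subset L_n$ for all $n$. Since $\eta_n\to0$, (6) shows that $A\cap\operatorname{int}K=\emptyset$. $\square$

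**Lemma 4.4.** *For every $c\in C$ there is $t\in[0,1]$ such that $c+t(C-c)$ touches $A$.*

**Proof.** Let $M=C-c$. By Lemma 4.3 there are copies $K_n=x_n+t_nM$ touching $A$ at points $b_n$, with $x_n\to c$. Passing to a subsequence, we may assume that $t_n\to t$. Then $K_n\to K:=c+tM$ in the Hausdorff distance. Since
$$d(b_k,A)+d(b_k,K_n)\le h(K_k,K_n),$$
Lemma 4.2 shows that $(b_n)$ is a Cauchy sequence. Its limit lies in $A\cap K$.

Suppose that $a\in A\cap\operatorname{int}K$. Then $t>0$ and $(a-x_n)/t_n\to(a-c)/t\in\operatorname{int}M$. So $a\in\operatorname{int}K_n$ for large $n$, which is impossible. $\square$

## 5. Proofs of Theorems 3.1–3.3

**Proof of Theorem 3.3.** For each triple $(A,C,c)$, use Lemma 4.4 to choose a copy $c+t(C-c)\subset C$ touching $A$, and let $\pi(A,C,c)$ be a point of contact. If $c\in A$, choose $t=0$. This gives (i).

Now take two triples satisfying (2), with chosen copies $K_i=c_i+t_i(C_i-c_i)$ and points of contact $b_i$. By symmetry we may assume that $t_1\le t_2$. Then
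$$b_1\in K_1\subset(1-t_2)c_1+t_2C_1,\qquad K_2=(1-t_2)c_2+t_2C_2 .$$
Since also $b_1\in A_1$, we get
$$d(b_1,A_2)+d(b_1,K_2)\le h(A_1,A_2)+(1-t_2)\|c_1-c_2\|+t_2\,h(C_1,C_2)<(1-r)\delta(\varepsilon).$$
Lemma 4.2, applied to $K_2$ and $z=b_1$, gives $\|b_1-b_2\|<2\varepsilon$. $\square$

**Remark 5.1.** The proof makes no estimate of $t_2-t_1$, and this difference need not be small. For example, let $C$ be a disc and $A$ a closed half-plane meeting it in a single point $b$. For $c\in C\setminus\{b\}$ the ratio is $1$. If $c$ is close to $b$, a small shift of $A$ puts $c$ in the interior of $A$, and the ratio becomes $0$.

**Proof of Theorem 3.1.** Assume the inequality on the left of (1), and let $c_1\in A_1\cap C_1$. Since $d(c_1,C_2)\le h(C_1,C_2)$, there is $c_2\in C_2$ satisfying (2). By Theorem 3.3, the point $\pi(A_2,C_2,c_2)\in A_2\cap C_2$ lies within $2\varepsilon$ of $\pi(A_1,C_1,c_1)=c_1$. Exchanging the indices completes the proof. $\square$

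**Proof of Theorem 3.2.** It is enough to find a point $c(C)\in C$ that is a uniformly continuous function of $C$. Theorem 3.3 then shows that
$$\xi(A,C)=\pi(A,C,c(C))$$
is the required selection. We take the point of least norm.

Put $\rho=d(0,C)$. We claim that
$$x,y\in C,\quad\max\{\|x\|,\|y\|\}<\rho+\delta(\varepsilon)\quad\Longrightarrow\quad\|x-y\|<\varepsilon. \tag{7}$$
If $\rho=0$, this follows from $2\delta(\varepsilon)\le\varepsilon$. If $\rho>0$ and $\|x-y\|\ge\varepsilon$, then by (3) the set $C$ contains a point of norm $\max\{\|\frac{x+y}2\|-\delta(\varepsilon),0\}<\rho$, which is impossible.

By (7), every norm-minimizing sequence in $C$ is a Cauchy sequence, and $C$ has a unique point $c(C)$ of least norm. Suppose that $h(C_1,C_2)<\delta(\varepsilon)/2$, and choose $y\in C_2$ with $\|y-c(C_1)\|<\delta(\varepsilon)/2$. Then
$$\|y\|<d(0,C_1)+\tfrac12\delta(\varepsilon)<d(0,C_2)+\delta(\varepsilon).$$
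So $\|y-c(C_2)\|<\varepsilon$ by (7), and therefore $\|c(C_1)-c(C_2)\|<2\varepsilon$. $\square$

## 6. Uniform convexity and boundedness

In [7, Proposition 5.4] all uniformly convex sets are taken to be bounded, on the basis of [2, Theorem 2.1]. Read literally, Definition 2.2 also admits the whole space and, in dimension one, half-lines. For these sets $C$ every closed set belongs to $\mathcal S(C)$, and they have to be excluded both here and in [7]:

* In $\mathbb R$, with $A=\{0,1\}$ and $C=[s,+\infty)$, $0\le s\le1$, the intersection is discontinuous at $s=0$.
* With $C=E=\mathbb R^2$ and $A=\{e,-e\}$, $\|e\|=1$, there is no continuous selection.

The word "bounded" in (H1) excludes nothing else. This is the known fact from [2], and we include a proof for completeness.

**Proposition 6.1.** *If $\dim E\ge2$, every closed uniformly convex set $C\ne E$ is bounded.*

**Proof.** Suppose that $C$ is unbounded; then it is a convex body. After a translation, $0\in\partial C$, and there is a unit functional $f\in E^*$ with $f\ge0$ on $C$. Put $\sigma=\min\{1,\delta_C(2)\}$. If $x\in C$ and $\|x\|\ge2$, then $\mathfrak B_\sigma(x/\|x\|)\subset C$, so $f(x)\ge\sigma\|x\|$. Hence $f(C)=[0,+\infty)$, and the slices $D_n=\{x\in C\mid f(x)=n\}$ are nonempty and lie in $\mathfrak B_{2+n/\sigma}(0)$.

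Take a unit vector $u\in\ker f$ and $g\in E^*$ with $g(u)=1$. The numbers $w_n=\sup_{D_n}g$ satisfy $|w_n|=O(n)$. If $x\in D_{n-1}$ and $y\in D_{n+1}$, then $\|x-y\|\ge2$, so $\frac{x+y}2+\sigma u\in D_n$. Therefore $w_{n+1}-2w_n+w_{n-1}\le-2\sigma$. Summing twice gives $w_n\le-\sigma n^2+O(n)$, a contradiction. $\square$
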